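# Decisive reversals in the perturbed Zermelo model

Claude

*Autonomous unpublished manuscript*

Conner and Grant extended Zermelo's ranking model by adding ε artificial wins in each direction between every pair of objects. We ask how often, as ε ranges over $(0,\infty)$, the model can pass from near certainty that one object is superior to another to near certainty of the opposite. For $n$ objects this happens fewer than $3n^5$ times, whatever the outcome matrix. The exponent 5 is best possible when the entries of the matrix are unrestricted. If the artificial comparisons are placed on a connected graph that is not complete, every omitted pair can be made to reverse superpolynomially often.

## 1 Introduction

Let $A=(a_{ij})$ be a nonnegative $n\times n$ outcome matrix with zero diagonal, so that $a_{ij}$ counts the victories of object $i$ over object $j$. Zermelo [18] rates the objects by maximum likelihood, which yields positive strengths only when $A$ is irreducible. To remove this restriction, fix a connected graph $H$ on $\{1,\dots,n\}$. Put $a_{ij}(\varepsilon)=a_{ij}+\varepsilon$ if $ij\in H$, and $a_{ij}(\varepsilon)=a_{ij}$ otherwise. For $\varepsilon>0$, the functional

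$$F(r,\varepsilon)=\sum_{i\ne j}a_{ij}(\varepsilon)\log\frac{r_i}{r_i+r_j}$$

has a positive maximizer, unique up to scale [6, 18]. In the variables $x_i=\log r_i$ its Hessian is minus the Laplacian of a connected weighted graph. The fitted probabilities

$$p_{ij}(\varepsilon)=\frac{r_i(\varepsilon)}{r_i(\varepsilon)+r_j(\varepsilon)}$$

therefore depend smoothly on ε and $A$.

Conner and Grant [4] take $H=K_n$ and prove that the ranking is constant for sufficiently small ε. Before it settles it can move a long way: in their football data, one team falls from 32nd to 88th place as ε decreases. They also mention two alternatives. In the *edgewise model*, later studied by Yan [15], $H$ consists of the pairs that have actually been compared. In the *phantom model*, $H$ is a star centred at an extra object with no real comparisons. Glickman [9] compares the complete and phantom perturbations on baseball data.

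In this paper, we ask how much movement is possible along the whole curve. Since an exchange between two nearly equal strengths means little, we measure movement by the probabilities.

**Definition** The *variation* of $p_{ij}$ is $\operatorname{Var}p_{ij}=\int_0^\infty|p_{ij}'(\varepsilon)|\,d\varepsilon$. Objects $i$ and $j$ undergo $N$ *decisive reversals* if there are $\varepsilon_0<\dots<\varepsilon_N$ at which $p_{ij}$ is alternately above $0.99$ and below $0.01$.

The regularization paths of the support vector machine and the lasso can have exponential complexity [8, 11]. For the model of Conner and Grant, however, the variation has a polynomial bound that does not involve the sizes of the entries of $A$.

**Theorem 1.1** *Let $H$ be connected with $h$ edges, and let $m$ be the number of unordered pairs with $a_{ij}+a_{ji}>0$. Then*

$$\operatorname{Var}p_{ij}\le 10\,mnh\quad\text{for each } ij\in H,\qquad\quad \sum_{ij\in H}\operatorname{Var}p_{ij}\le 10\,mn^2h .$$

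*In particular, if $H=K_n$, any two objects undergo fewer than $3n^5$ decisive reversals.*

It follows that for $H=K_n$ and $\eta>0$, the half-line $(0,\infty)$ can be cut into at most $1+3n^6/\eta$ intervals on each of which no probability changes by more than η. The theorem does not bound the number of exchanges between nearly equal strengths.

The exponent cannot be lowered.

**Theorem 1.2** *Let $H=K_n$ and $\kappa>0$. For all sufficiently large $n$ there is an integer outcome matrix for which two objects undergo at least $n^{5-\kappa}$ decisive reversals.*

The hypothesis $ij\in H$ is also essential, for every graph and every omitted pair.

**Theorem 1.3** *Let $k\ge2$.*

1. *If $H$ is connected and has $n\ge20(4k+11)^3$ nodes, then for any two non-adjacent nodes there is an integer outcome matrix for which they undergo $2^k$ decisive reversals.*
2. *With only $8k+20$ real objects, $2^k$ decisive reversals occur for suitable integer outcome matrices in the phantom model, in the edgewise model, and when $H$ is complete except for one edge.*

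Thus a sequence of connected graphs $H_n$ admits a polynomial bound for all pairs and all outcome matrices if and only if $H_n=K_n$ for all large $n$. The matrices in Theorems 1.2 and 1.3 have extremely large entries, and we make no claim about typical data.

We know of no earlier quantitative bounds on the variation in these models. The closest parallels concern the central path of linear programming. Vavasis and Ye [14] follow that path in a number of steps depending only on the constraint matrix, and Allamigeon et al. [1] obtain exponentially complicated paths by a logarithmic degeneration. We borrow the latter idea for our examples.

In §2, we prove Theorem 1.1. In §3, we reduce the construction of examples to piecewise-linear minimization. Theorem 1.2 is proved in §4, and Theorem 1.3 in §5.

## 2 Proof of the upper bound

The velocity of the curve will be expressed as an electrical current, as is done for central paths in [10]. Consider a connected multigraph on $n\ge2$ nodes, with oriented edges and conductances $\gamma_e>0$. For $e=(i,j)$ write $\Delta_ey=y_i-y_j$. A *circulation* is an edge vector with zero net flow out of every node. For an edge vector $s$, let $\Pi s$ be the unique circulation of the form $s-\gamma\Delta y$, where products are taken edge by edge.

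**Lemma 2.1**

1. *Each column of Π has entries in $[-1,1]$ and absolute sum at most $n$.*
2. *$\Pi_{ee'}\gamma_{e'}=\Pi_{e'e}\gamma_e$. In particular, $|\Pi_{ee'}|\le\gamma_e/\gamma_{e'}$.*
3. *Let ω be an integer vector, $I=\Pi(\gamma\omega)$ and $E=\langle\omega,I\rangle$. Then $|I_e|\le E$ for every $e$, and $\sum_e|I_e|\le nE$.*

**Proof** For a set $T$ of edges, let $\gamma(T)$ be the product of its conductances. Let $Z$ be the sum of $\gamma(T)$ over spanning trees. By Kirchhoff's theorem (see [2]), the potential flow with given sources is the average, with weights $\gamma(T)/Z$, of the flows with those sources supported on spanning trees. Hence

$$\Pi s=\sum_T\frac{\gamma(T)}Z\sum_{e\notin T}s_e\chi_{T,e},$$

where $\chi_{T,e}$ is the unit flow, directed along $e$, round the cycle of $T\cup\{e\}$. This proves part 1.

Now group the terms according to $U=T\cup\{e\}$, and let $\chi_U$ be a unit flow round the cycle of $U$. We obtain

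$$\Pi\operatorname{diag}(\gamma)=\sum_U\frac{\gamma(U)}Z\chi_U\chi_U^T ,$$

which proves part 2. It also gives

$$I=\sum_U\frac{\gamma(U)}Z\langle\omega,\chi_U\rangle\chi_U,\qquad E=\sum_U\frac{\gamma(U)}Z\langle\omega,\chi_U\rangle^2 .$$

Part 3 follows, because the absolute value of an integer is at most its square. □

**Proof of Theorem 1.1** Form a multigraph with a *real* edge for each of the $m$ compared pairs and an *artificial* edge for each edge of $H$. For $e=(i,j)$ put $p_e=p_{ij}$ and $q_e=1-p_e$. For real $e$ put also $w_e=a_{ij}+a_{ji}$. The critical point equations say that the vector with entries

$$a_{ij}-w_ep_e\quad(e\text{ real}),\qquad \varepsilon(1-2p_e)\quad(e\text{ artificial})\tag{2.1}$$

is a circulation.

Let a dot denote differentiation with respect to $u=-\log\varepsilon$, so that $\dot p_e=p_eq_e\Delta_e\dot x$. Put $\alpha_e=w_e/\varepsilon$. Take conductances $\gamma_e=\alpha_ep_eq_e$ on real edges and $\gamma_e=2p_eq_e\le1/2$ on artificial edges.

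Let $f^a$ equal $1-2p_e$ on artificial edges and $0$ on real edges. Differentiating (2.1) with respect to ε shows that $f^a+\gamma\Delta\dot x$ is a circulation, so it equals $\Pi f^a$. Its entry on a real edge is $-w_ep_e'(\varepsilon)$. By Lemma 2.1,

$$|w_ep_e'|\le h\quad(e\text{ real}),\qquad \sum_{e\text{ real}}|w_ep_e'|\le nh .$$

Thus $p_e$ has a limit $p_e^0$ as $\varepsilon\downarrow0$ on each real edge. Orient the real edges so that $p_e^0\ge1/2$. Let $f^r$ equal $\alpha_e(p_e^0-p_e)$ on real edges and $0$ on artificial edges, and put $f=f^r+f^a$. Integrating the last estimates gives

$$|f_e|\le h\quad(e\text{ real}),\qquad\sum_{e\text{ real}}|f_e|\le nh.\tag{2.2}$$

Subtracting from (2.1) its limit and dividing by ε shows that $f$ is a circulation. Since $\dot f=f^r-\gamma\Delta\dot x$, we conclude that

$$\dot f=\Pi f^r.\tag{2.3}$$

We next separate the real edges carrying very large flows from the rest, in the spirit of [13]. Put $\beta_e=\alpha_e(1-p_e^0)$, so that $\alpha_eq_e=f_e+\beta_e$. Call a real edge *loose* when $\beta_e\le2h$ and *frozen* otherwise. Both $\alpha_e$ and $\beta_e$ are constant multiples of $\exp u$, so each edge freezes at most once and then stays frozen. Let ω be the indicator of the loose edges, and write $f^r=\gamma\omega+s$.

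On a loose edge, $s_e=\alpha_eq_e^2-\beta_e$ and $\alpha_eq_e\le3h$. Hence $|s_e|\le\beta_e+\min(\alpha_e,9h^2/\alpha_e)$. Integrating over the times when $e$ is loose,

$$\int\beta_e\,du\le2h,\qquad\int|s_e|\,du\le8h.\tag{2.4}$$

On a frozen edge, both $\alpha_eq_e$ and $\alpha_ep_e$ are at least $\beta_e-h\ge\beta_e/2$, so $\gamma_e\ge\beta_e/4$. Put $\theta_e=|s_e|/\gamma_e\le4|f_e|/\beta_e$. By (2.2), integrating over the times when $e$ is frozen,

$$\int\theta_e\,du\le2,\qquad\text{and at every time}\qquad\sum_{\text{frozen}}\theta_e\le2n.\tag{2.5}$$

Let $I$ and $E$ be as in Lemma 2.1. By (2.3), $\dot f=I+\Pi s$, so

$$E=\langle\omega,\dot f\rangle-\langle\omega,\Pi s\rangle .$$

Over any bounded interval, the integral of $\langle\omega,\dot f\rangle$ is a sum of at most $m$ increments of the functions $f_e$. It is therefore at most $2mh$.

In $\langle\omega,\Pi s\rangle$, the coefficient of $s_e$ has absolute value at most $n$ by part 1 of the lemma, and it equals $I_e/\gamma_e$ by part 2. Moreover,

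$$|I_e|\le\sum_{\text{loose}}\gamma_{e'}\le nh+\sum_{\text{loose}}\beta_{e'} .$$

Using the first description for loose edges and the second for frozen ones,

$$|\langle\omega,\Pi s\rangle|\le n\sum_{\text{loose}}|s_e|+\Big(nh+\sum_{\text{loose}}\beta_e\Big)\sum_{\text{frozen}}\theta_e .$$

By (2.4) and (2.5), the integral of the right-hand side is at most $8mnh+2mnh+4mnh$. Consequently,

$$\int_{-\infty}^\infty E\,du\le14mnh+2mh\le15mnh.$$

Finally, let $e$ be artificial. The three parts of Lemma 2.1 give

$$2|\dot p_e|=|\dot f_e|\le E+\sum_{\text{loose}}|s_{e'}|+\frac12\sum_{\text{frozen}}\theta_{e'} .$$

Hence $2\operatorname{Var}p_e\le15mnh+8mh+m\le20mnh$. If we sum over all artificial edges instead, the three terms acquire the factors $n$, $n$ and $h$, and we obtain $15mn^2h+8mnh+mh\le20mn^2h$. For the last assertion, note that $m,h<n^2/2$ and that each decisive reversal contributes more than $0.98$ to the variation. □

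## 3 A limiting functional

Our examples come from letting the entries of $A$ grow exponentially in an auxiliary parameter $L$, with $x=Lz$.

**Definition** A *frame* consists of a partition of the objects into *bodies*, real *offsets* $o_i$, and finitely many *links* $(i,j,c,\ell)$ with $c>0$ and $\ell\in\mathbf R$. A *setting* is a pair $(t,u)$ with $t>0$. A vector $z$ is *feasible* at this setting if both of the following hold:

- $z_i=o_i+y_V$ for $i\in V$, where $y_V$ is a *displacement* attached to the body $V$;
- $z_i-z_j\ge\ell+u$ for every link with $\ell+u>0$.

The *energy* of a feasible vector is

$$G(z)=t\sum_{ij\in H}|z_i-z_j|+\sum_{\text{links with }\ell+u=0}c\,(z_j-z_i)_+ .$$

The setting *favours* object 1 if feasible vectors exist and every minimizer of $G$ has $z_1>z_2$. Favouring object 2 is defined symmetrically.

**Lemma 3.1** *Suppose that $N+1$ settings, in which one of $t,u$ is fixed and the other is strictly increasing, alternately favour objects 1 and 2. Then these objects undergo $N$ decisive reversals for some integer outcome matrix. The compared pairs can be taken to be any set containing the linked pairs and the pairs lying within a body.*

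**Proof** Choose $C$ so that $o_i+C+u\ge1$ for all objects and all the given settings. For distinct $i,j$ in one body, give $i$ a total of $e^{L(o_i+C)}$ wins over $j$. For each link $(i,j,c,\ell)$, give $i$ a further $ce^{L\ell}$ wins over $j$.

Fix a setting and put $\varepsilon=te^{-Lu}$. Write $-e^{Lu}F/L$ as a function $G_L$ of $z=x/L$, after subtracting from the contribution of each within-body pair its minimum. With $\psi_L(s)=L^{-1}\log(1+e^{-Ls})$,

$$G_L(z)=t\sum_{ij\in H}\big(\psi_L(z_i-z_j)+\psi_L(z_j-z_i)\big)+\sum_{\text{links}}ce^{L(\ell+u)}\psi_L(z_i-z_j)+R_L(z).$$

Here $R_L$ is the sum of the within-body contributions. All terms are nonnegative, and $\psi_L(s)$ decreases uniformly to $(-s)_+$ as $L\to\infty$.

Consider a within-body pair, and put $\rho=z_i-z_j-o_i+o_j$. Its contribution vanishes at $\rho=0$ and has derivative

$$\frac{e^{L\rho}-1}{\alpha^{-1}+\beta^{-1}e^{L\rho}},\qquad \alpha=e^{L(o_i+C+u)},\quad\beta=e^{L(o_j+C+u)} .$$

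Since $\alpha,\beta\ge e^L$, the contribution is at least $2L^{-1}e^L\log\cosh(L\rho/2)$.

A link with $\ell+u>0$ contributes at most $c/L$ when its constraint holds. Its contribution tends to infinity when the constraint is violated by a fixed amount. A link with $\ell+u<0$ has a contribution tending to zero at each $z$.

It follows that $G_L(z)\to G(z)$ for feasible $z$. Normalize the minimizers $z^L$ of $G_L$ by $z_1^L=0$. Then $\limsup G_L(z^L)\le\min G$, so the $z^L$ are bounded because $H$ is connected. By the preceding estimates, each limit point is feasible. Discarding nonnegative terms shows that it minimizes $G$. Therefore $p_{12}\to1$ if the setting favours object 1, and $p_{12}\to0$ if it favours object 2.

Take $L$ large enough for all the settings. By continuity, we may replace the positive entries by nearby rationals, and any chosen off-diagonal zeros by small positive rationals. Multiplying $A$ and the values of ε by a common denominator completes the proof. □

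We shall use the following observation twice. Suppose that $\tilde G\le G$ on the feasible set, with equality at some minimizer of $\tilde G$. Then every minimizer of $G$ minimizes $\tilde G$. Our functions $\tilde G$ arise by replacing certain absolute values and positive parts by signed differences, whose signs are correct once the offsets are far enough apart.

## 4 Sharpness of the exponent

Fix an integer $d\ge2$ and let $B\ge9$ be odd. Put $q=B^d$. Implied constants may depend on $d$.

The example has $O(B^2q)$ objects and passes through $q^2$ rounds. In each round the gap between two bodies oscillates $\Omega(q)$ times, and each oscillation causes $q^2$ reversals.

### 4.1 Parametric paths with small slopes

A *test value* is a number $v=\sum_{l=1}^dj_lB^{d-l}$ with integer digits $1\le j_l\le B/4$. Note that $0<v<q$.

**Lemma 4.1** *There are two acyclic networks with the following properties.*

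1. *Each has a source, a sink and $O(B^2)$ arcs, and every arc lies on a path from source to sink. All such paths, in both networks, have the same number of arcs.*
2. *Arc $e$ has length $c_e+k_ev$, where $k_e$ is an integer and $0\le k_e\le K=O(q)$.*
3. *At each test value, the longest-path lengths satisfy $\lambda'(v)-\lambda(v)=\frac12(-1)^{j_d}$.*

The recursion below adapts an idea of Carstensen [3] and Mulmuley and Shah [12]; see [7] for a detailed account. The coefficient bounds in [7] have an exponent quadratic in the depth of the recursion. Here it is essential that the slopes be only $O(B^d)$.

**Proof** A *run* with $T$ steps is a sequence of integers $w_0,\dots,w_T$ whose increments have absolute value at most $B$. Its *shift* is $w_T-w_0$. A *scheme* assigns to each step a cost, affine in $v$, depending on the values before and after that step. Put $g=3^dB$.

We construct schemes $\mathcal P_l$ with $3^{l-1}$ steps, for $1\le l\le d$. At each test value there will be a number $\phi_l$ such that:

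- (a) every run within $[-g,g]$ having shift $a$ costs at least $\phi_l+|a-j_l|$;
- (b) from every starting value there is a run with shift $j_l$ and cost $\phi_l$;
- (c) each coefficient of $v$ is $B^{l-d}$ times an integer of absolute value at most $(21g)^l$.

Let $\bar{\mathcal P}_s$ denote $\mathcal P_s$ read backwards. The scheme $\mathcal P_l$ is the concatenation

$$\mathcal P_{l-1},\ \dots,\ \mathcal P_1,\ \text{one central step},\ \bar{\mathcal P}_1,\ \dots,\ \bar{\mathcal P}_{l-1},$$

with costs modified as follows. A central step with increment $t$ costs $3(t^2-2tvB^{l-d})$. For $s<l$, put $b_s=B^{l-s}$ and multiply the costs in $\mathcal P_s$ and $\bar{\mathcal P}_s$ by $21gb_s$. If the run crosses $\mathcal P_s$ from $w-a_s$ to $w$, and crosses $\bar{\mathcal P}_s$ from $w'$ to $w'-a_s'$, add the cost

$$3b_s\big[(w-a_s)^2-w^2+w'^2-(w'-a'_s)^2\big].\tag{4.1}$$

Each square can be charged to a single step. Property (c) and the number of steps follow by induction.

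Put $\delta_s=|a_s-j_s|+|a_s'-j_s|$. The bracket in (4.1) equals

$$2j_s(w'-w)-2(a_s-j_s)w+2(a'_s-j_s)w'+(a_s^2-j_s^2)-(a_s'^2-j_s^2).$$

For a run within $[-g,g]$, this differs from $2j_s(w'-w)$ by at most $5g\delta_s$. Also,

$$|w'-w-t|\le\sum_{s'<s}\delta_{s'},\qquad \sum_{s'<s<l}6b_sj_s\le2b_{s'}\quad\text{for each }s'.$$

Set $\rho=vB^{l-d}-\sum_{s<l}j_sb_s$, and note that $j_l\le\rho\le j_l+1/3$. By induction, the total cost is at least

$$3(t^2-2t\rho)+42g\sum_{s<l}b_s\phi_s+\sum_{s<l}(21g-15g-2)\,b_s\delta_s .\tag{4.2}$$

Define $\phi_l$ to be the value of (4.2) when $t=j_l$ and all $\delta_s=0$. This cost is attained by taking $t=j_l$ and using the runs supplied by (b) in the earlier schemes, which proves (b).

For integer $t$, the first term of (4.2) exceeds its value at $j_l$ by at least $|t-j_l|$. The total shift differs from $t$ by at most $\sum\delta_s$. This proves (a).

The runs of $\mathcal P_d$ starting at $0$ stay within $[-g,g]$. They are the paths of a layered network with $O(B^2)$ arcs. Join the last layer to a sink, and make two copies. In the first, the final arcs cost nothing. In the second, the final arc from $w$ costs $-\frac12(-1)^w$.

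By (a) and (b), the least costs are $\phi_d$ and $\phi_d-\frac12(-1)^{j_d}$. Define the length of each arc to be $(21g)^dv$ minus its cost, and take $K=2(21g)^d$. □

### 4.2 Construction of the example

**Proof of Theorem 1.2** We build a frame with a *ground* body $O$, normalized by $y_O=0$. All settings have $t=1$ and

$$u=\tau q+v,\qquad \tau\in\{0,\dots,q^2-1\},\quad 0<v<q .$$

*Stations.* A *station* is specified by two bodies $V,V'$ and two finite multisets $S,S'$ of real numbers. Its *potential* is

$$\sum_{s\in S,\ s'\in S'}|y_V+s-y_{V'}-s'| .$$

Number the stations $\sigma=1,2,\dots$, and let $D$ be large. For each $s\in S$, put two twin objects into $V$, with offsets $s\pm\sigma D$. Do the same for $S'$ and $V'$. Thus each station has an upper and a lower copy. Any spare objects go into $O$ with offset $0$.

For two objects associated with different multiples of $D$, replace $|z_i-z_j|$ by the difference signed according to those multiples. In the sum of these differences, twins have opposite coefficients and spare objects have coefficient zero. The sum is therefore independent of the displacements.

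No link below will have $\ell+u=0$. Up to a constant, then, $\tilde G$ is twice the sum of the potentials. This is a nonnegative piecewise-linear function, so it has a minimizer on any nonempty polyhedron. Only finitely many settings will be used. By the observation at the end of §3, for large $D$ it suffices to minimize the sum of the potentials.

A *comb* of order $Q$ is a station with

$$S=\{-b\mu:0\le b<Q\},\qquad S'=\{c+aQ\mu:0\le a<Q\}.$$

It uses $4Q$ objects. The differences $s'-s$ take each of the values $c+\tau'\mu$, $0\le\tau'<Q^2$, exactly once.

*The networks.* Take a body for each node of the networks in Lemma 4.1, identifying both sources with $O$. Call the sinks $P$ and $P'$. Replace an arc $e$ by a chain of bodies $V_0,\dots,V_{k_e+1}$ from its tail to its head. All links have weight $1$ and are placed in upper copies.

Join $V=V_1$ to $V'=V_0$ by a comb of order $q$, with $c=c_e$ and $\mu=(K+1-k_e)q$. Link the pair with index $\tau'$, from the object in $V_1$ to the object in $V_0$, with $\ell=-\tau'q$. At time $u=\tau q+v$, exactly the links with $\tau'\le\tau$ impose constraints. Together they say

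$$y_{V_1}-y_{V_0}\ge c_e+\tau(K-k_e)q+u .$$

For $1\le a\le k_e$, join $V_{a+1}$ to $V_a$ by a station with $S=S'=\{0\}$ and a link with $\ell=0$. This imposes $y_{V_{a+1}}-y_{V_a}\ge u$. The lower bounds along the chain add up to

$$c_e+k_ev+(K\tau q+u).$$

The term in parentheses is the same for every arc. Hence the least feasible values of $y_{P'}$ and $y_P$ differ by $\lambda'(v)-\lambda(v)$, in every round τ.

*The two competitors.* Let $\Phi_Q(\xi)=\sum_\rho|\xi-\rho|$, where ρ runs over $Q^2$ points spaced $q^{-2}$ apart and symmetric about $0$. Add two bodies $X,Y$, and stations with total potential

$$2\Phi_{q+1}(y_X-y_P)+2\Phi_q(y_{P'}-y_X)+2\Phi_q(y_Y-y_P)+2\Phi_{q+1}(y_{P'}-y_Y)+|y_X-y_Y| .\tag{4.3}$$

This takes eight combs and one station with $S=S'=\{0\}$. Objects 1 and 2 form the upper copy of that last station, so $z_1-z_2=y_X-y_Y$.

*The loads.* The potentials introduced so far contain $M=O(B^2q^2)$ absolute values. Choose $W=O(Bq)$ with $W^2>M$. Choose $c_0$ below all feasible values of $y_P$ and $y_{P'}$ at the times under consideration. Add stations with potentials $W^2|y_P-c_0|$ and $W^2|y_{P'}-c_0|$, each using $4W$ objects. The whole frame now needs $O(B^2q)$ objects.

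We claim that at every minimizer, $y_P$ and $y_{P'}$ take their least feasible values. Suppose that $y_P$ does not. Consider the bodies of the first network that cannot be reached from $O$ along constraints holding with equality. They include $P$. Lowering all of them by a small amount η preserves feasibility. It reduces the load on $P$ by $W^2\eta$, and increases the other potentials by at most $M\eta$. This is a contradiction. The same argument applies to $P'$.

*Counting reversals.* The bodies $X,Y$ occur only in (4.3). Measure lengths and potentials in units of $q^{-2}$. Then the kinks of $\Phi_q$ are at integers and those of $\Phi_{q+1}$ are at half-integers. At a kink ρ, the subdifferential is $[2\rho-1,2\rho+1]$.

Suppose that $\delta=y_{P'}-y_P$ is a half-integer with $|\delta|\le q^2/2$. Of the two numbers $\delta/2\pm1/4$, one is a half-integer α and the other is an integer β. Both lie in the range of the kinks. At $y_X-y_P=\alpha$, the subdifferential in $y_X$ of the first two terms of (4.3) is

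$$4(\alpha-\beta)+[-4,4]\supseteq[-2,2].$$

The same inclusion holds for the next two terms at $y_Y-y_P=\beta$. The last term is 1-Lipschitz in each variable, so this point is the unique minimizer of (4.3). Thus $z_1-z_2=\alpha-\beta$, whose sign alternates as δ runs through the half-integers.

In our units, $\delta=q^2(\lambda'(v)-\lambda(v))$. Let $v$ and $v+1$ be test values. By Lemma 4.1, δ moves continuously between them from one of $\pm q^2/2$ to the other. The first times at which it reaches the successive half-integers give $q^2$ changes of the favoured object.

There are $\lfloor B/4\rfloor^{d-1}(\lfloor B/4\rfloor-1)$ such intervals in each of the $q^2$ rounds. Lemma 3.1 therefore gives $\Omega(B^{5d})$ decisive reversals with $O(B^{d+2})$ objects. Given $n$, take the largest admissible $B$ and treat the remaining objects as spares. This yields $\Omega(n^{5-10/(d+2)})$ reversals. Choose $d$ with $10/(d+2)<\kappa$. □

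## 5 Related models

Now let objects 1 and 2 be non-adjacent in $H$. Given an ordering of the objects from top to bottom, let $b_i$ be the number of neighbours of $i$ below it minus the number above it. Put $b(V)=\sum_{i\in V}b_i$, and call a nonempty set *neutral* if $b(V)=0$.

**Definition** An ordering is *$K$-balanced* if objects 1 and 2 are consecutive in it and there are $K+2$ disjoint sets as follows: sets $V_1\ni1$ and $V_2\ni2$ with $b(V_1),b(V_2)>0$, and $K$ neutral sets.

### 5.1 Two staircases

The perturbation exerts no net force on a neutral body. This leaves such bodies free to form a binary counter. The counter below is a dual form of the networks of Zadeh [17] and of Disser and Skutella [5]. The identity used to analyse it also underlies Yarotsky's approximation of the square [16].

**Lemma 5.1** *If $k\ge2$ and $H$ has a $(4k+8)$-balanced ordering, then objects 1 and 2 undergo $2^k$ decisive reversals for some integer outcome matrix. The matrix can be chosen so that 1 and 2 are never compared. An object outside the chosen sets with $b_i=0$ can be left without real comparisons.*

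**Proof** Divide the neutral sets into two families of $2k+4$, indexed by $\nu=1,2$. Choose a representative of each set. In each family, name the sets

$$S_k,\dots,S_0,S_{-1},T_{-1},T_0,\dots,T_k$$

in the descending order of their representatives.

Merge the set $S_{-1}$ of family ν into $V_\nu$. Merge both sets $T_{-1}$ and all unused objects into a ground body with displacement $0$. An object that is to have no real comparisons forms a body by itself instead. The remaining sets are the other bodies.

Let the offsets decrease along the ordering in steps of at least $D$, except that $o_2=o_1+1/2$. We use the settings $(t,0)$.

Within family ν, let $\xi_l$ and $\eta_l$ be the displacements of $S_l$ and $T_l$. Thus $\xi_{-1}=y_{V_\nu}$ and $\eta_{-1}=0$. Put $\theta_0=0$ and $\theta_l=2^{k-l}$ for $1\le l\le k$. For $0\le l\le k$, impose

$$\xi_l\ge\max(\xi_{l-1}-\theta_l,\ \eta_{l-1}),\qquad\eta_l\le\min(\xi_{l-1}-\theta_l,\ \eta_{l-1}).\tag{5.1}$$

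Each of these four inequalities bounds from below the displacement of a higher representative minus that of a lower one. For large $D$, it is therefore the constraint of a link with $\ell>0$.

For $0\le l\le k$, add a link with $\ell=0$ and weight $2^{k-l}b(V_\nu)$ from the representative of $T_l$ to that of $S_l$. In the second family, add one of weight $b(V_2)$ from the representative of $T_{-1}$ to that of $S_{-1}$.

Replace all absolute values and positive parts by differences signed according to the ordering. Up to a constant, this gives

$$\tilde G=\sum_{\nu=1}^2b(V_\nu)\Big[(t+\nu-1)\,y_{V_\nu}+\sum_{l=0}^k2^{k-l}(\xi_l-\eta_l)\Big],$$

where the inner sum refers to family ν. As before, it suffices to minimize $\tilde G$.

Fix $y=y_{V_\nu}$. The gaps $g_l=\xi_l-\eta_l$ allowed by (5.1) are exactly those satisfying $g_l\ge|g_{l-1}-\theta_l|$, where $g_{-1}=y$. For $g\ge0$, define

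$$R_k(g)=g,\qquad R_l(g)=2^{k-l}g+R_{l+1}(|g-\theta_{l+1}|).$$

By downward induction, the slopes of $R_l$ lie in $[1,2^{k-l+1}-1]$. Each gap should therefore be as small as possible, and the minimum of the inner sum is $R_0(|y|)$. This is convex in $y$, being a partial minimum of a linear programme.

Let ψ be the piecewise-linear interpolant of $g^2$ at the integers. For integer θ,

$$\psi(g)=\psi(|g-\theta|)+2\theta g-\theta^2 .$$

Since $R_k=\psi$ on $[0,1]$, induction shows that $R_l-\psi$ is constant on $[0,2^{k-l}]$. Consequently, for integers $0\le j<2^k$, the unique minimizing value of $y_{V_\nu}$ is $-j$ whenever $2j-1<t+\nu-1<2j+1$.

At $t=a+1/2$, for $a=0,\dots,2^k$, we obtain

$$y_{V_1}=-\lceil a/2\rceil,\qquad y_{V_2}=-\lceil(a+1)/2\rceil .$$

Hence $z_1-z_2=\frac12(-1)^a$, and Lemma 3.1 applies. Objects 1 and 2 lie in different bodies and belong to no link, so they need not be compared. □

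### 5.2 Balanced orderings

**Lemma 5.2** *If $K\ge1$ and $H$ is connected with $n\ge20(K+3)^3$ nodes, then $H$ has a $K$-balanced ordering.*

**Proof** Put $R=K+3$, and take a maximal matching in $H-\{1,2\}$.

*Suppose first that the matching has at least $8R^3$ edges.* Mark one end of each edge. For at least half of the edges, the degrees of the marked ends have a common parity. From those, choose $K+2$ disjoint groups of $M=4R^2$ edges. Let $V_\nu$ consist of the marked ends in group ν, and add objects 1 and 2 to $V_1$ and $V_2$ respectively.

Partition the nodes into *items*: the chosen edges, the pair $\{1,2\}$, and singletons. Write $I(i)$ for the item containing $i$. Assign generic vectors $a_I\in\mathbf R^R$ to the items, so that any $R$ differences $a_I-a_J$ whose index pairs form a forest are linearly independent. For $N\ge1$, consider the map on the unit sphere of $\mathbf R^R$ with components

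$$\sum_{i\in V_\nu}\ \sum_{j:\,ij\in H}\tanh\big(N\langle a_{I(i)}-a_{I(j)},\zeta\rangle\big),\qquad\nu=1,\dots,R-1 .$$

This map is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. Let ζ be a limit point of such zeros as $N\to\infty$. Order the items by $\langle a_I,\zeta\rangle$, breaking ties arbitrarily and keeping the members of each item consecutive.

A forest of tied pairs has at most $R-1$ edges, so at most $\binom R2$ pairs of items are tied. Each pair spans at most four edges of $H$. On all other edges between distinct items, the hyperbolic tangents converge to the correct signs. Hence the edges between distinct items contribute at most $8\binom R2\le M-2$ in absolute value to each $b(V_\nu)$.

The order inside each of the $M$ items of group ν contributes a freely chosen $\pm1$ to $b(V_\nu)$, and does not affect the other sets. We can therefore give $b(V_\nu)$ any value in $[-2,2]$ with the parity of $\sum_{i\in V_\nu}\deg i$. For $\nu\ge3$ this sum is even, and we choose $0$. For $\nu=1,2$ we choose $1$ or $2$.

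*Suppose now that the matching has fewer than $8R^3$ edges.* The unmatched nodes of $H-\{1,2\}$ form an independent set $\mathcal I$ of size at least $4R^3-2$. Order the other nodes with 1 and 2 at the top. We insert the nodes of $\mathcal I$ anywhere except between 1 and 2. A node $i\in\mathcal I$ of degree $d$ can then be given any value $b_i\in\{d,d-2,\dots,-d\}$, except possibly $d-2$. These choices are independent.

Sort $\mathcal I$ into five types: degree 1, degree 2, degree 3, even degree at least 4, and odd degree at least 5. Two nodes of one type can be made a neutral pair, with values $(d,-d)$, $(0,0)$ or $(1,-1)$. Form $K$ such pairs. They contribute at least $-2K$ to each of $b_1$ and $b_2$.

Put $T=2K+1$. At least $12T$ nodes of $\mathcal I$ remain, so some $3T$ of them have the same adjacencies to $\{1,2\}$. Put all the others at the bottom. Starting from $V_\nu=\{\nu\}$, place the selected nodes as follows.

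- If they are adjacent to both 1 and 2, put them at the bottom.
- If they are adjacent to neither, put them at the top and add at least $T$ to each of $V_1,V_2$.
- If they are adjacent only to 2, put $T$ at the top and add these to $V_1$. Put the other $2T$ at the bottom. The case of adjacency only to 1 is symmetric.

A node placed at the top has $b_i\ge1$. So in every case $b(V_1),b(V_2)\ge T-2K>0$. □

**Proof of Theorem 1.3** Part 1 follows from Lemmas 5.1 and 5.2 with $K=4k+8$.

For part 2, let $n=8k+20$ and order the real objects $1,\dots,n$ from the top. In the phantom model, insert the phantom in the middle, where its value of $b$ is zero. Both for the star and for $K_n$ with the edge $12$ removed, we have $b_1,b_2>0$, and the $4k+8$ pairs $\{i,n+1-i\}$ with $3\le i\le n/2$ are neutral. Lemma 5.1 applies, and leaves the phantom without real comparisons.

Finally, in the example for $K_n$ with one edge removed, Lemma 3.1 allows us to take every pair except $\{1,2\}$ as a compared pair. The graph $H$ is then exactly the graph of the edgewise model. □

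**Remark** Two quantitative gaps remain. For $H=K_n$, our bounds on the worst-case number of decisive reversals differ by a factor $n^{o(1)}$. For an arbitrary connected incomplete graph we obtain $2^{\Omega(n^{1/3})}$ reversals, and we do not know whether $2^{\Omega(n)}$ is always possible.
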